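# A Large Closed Queueing Network with Multiple Customer Classes and a Last-Come-First-Served Bottleneck: Exponential Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed network contains $N$ units of several classes. They circulate between infinite-server stations and client stations with autonomous service in last-come-first-served order. One client station, visited by every class, is a bottleneck. Either all departure instants are Poisson, or the bottleneck is the only client station and its departure instants form a renewal process with finite variance. Starting from empty client stations, we find the limiting queue lengths at time $e^{cN}$ for every $c>0$. If the classes do not all call the bottleneck at the same rate, the limits $N\to\infty$ and $t\to\infty$ do not commute. In the Poisson case the network then moves from its fluid equilibrium to its product-form equilibrium through an explicit continuum of states, and the non-bottleneck queues are geometric with parameters depending on $c$. In the renewal case with two distinct classes, the leading term of the steady-state queue length, as a function of the class parameters, determines the whole law of the intervals between departure instants. For two classes, more variable intervals give a shorter queue, and constant intervals give the longest.

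## 1. Introduction

### 1.1. The model and the question

We use the network of Abramov [2], which has $r$ server stations and $k$ client stations. Server station $i$ owns $N_i$ units, which form class $i$. Here $N_1+\dots+N_r=N$ and $N_i/N\to\alpha_i>0$. A unit at its server station is called *free*. Each free unit of class $i$ moves to client station $j$ at rate $\lambda_{i,j}\ge0$. At time $0$ all units are free.

Service at the client stations is autonomous. Station $j$ has its own renewal sequence of departure instants, started at time $0$. The gaps are distributed as $\xi_j/N$, where $\xi_j>0$ and $\mathbb E\xi_j=1/\mu_j$. These sequences are independent of one another and of the clocks of the units. At each departure instant one unit, if there is any, returns to its server station.

Put $\varrho_j=\mu_j^{-1}\sum_i\lambda_{i,j}\alpha_i$, and abbreviate
$$\lambda_i=\lambda_{i,k},\qquad \mu=\mu_k,\qquad \xi=\xi_k .$$
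We assume throughout that

* $\varrho_j<1$ for $j<k$, while $\varrho_k>1$;
* $\lambda_i>0$ for every $i$;
* the unit that leaves a client station is the one that arrived there last (LCFS).

We treat two cases.

**(M)** The number $k$ is arbitrary, and all $\xi_j$ are exponential.

**(R)** $k=1$, and $\xi$ has an arbitrary distribution with finite variance.

In case (M) the discipline is the usual preemptive LCFS. For non-exponential $\xi$ it differs from preemptive-resume service, because arrivals do not move the departure instants.

With one class, the order of service has no effect on the queue lengths. With several classes it decides which units the bottleneck holds, and hence the input rate of every station. Under LCFS the first units to arrive are buried beneath a queue of order $N$. We ask how long the network remembers them, and what its queues look like while it forgets them.

### 1.2. Earlier work and the goal of the paper

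Kogan and Liptser [12] and Abramov [1] studied the single-class network at fixed times as $N\to\infty$. The multiclass paper [2] works on the same time scale and does not specify an order of service.

The stationary law in case (M) has product form, and the class counts have the same law as under processor sharing (Kelly [10]). Berger, Bregman and Kogan [5] studied its asymptotics. Anselmi, D'Auria and Walton [4] proved that the large-population and large-time limits commute for closed multiclass networks of processor-sharing queues. In their Remark 1 they leave other disciplines, in particular preemptive LCFS, for future work. Their networks have no infinite-server stations.

LCFS is known to behave unusually in open systems. Bramson [6] constructed unstable subcritical networks. Limic [14] found a diffusion limit that depends on fine features of the input laws. Koole, Nuyens and Righter [13] showed that more variable service can reduce the maximum queue length in a busy period. Words that grow and shrink at one end at fixed rates have been studied as random strings [9] and as copolymers [3]. In our model the rates depend on the content of the whole word.

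Our goal is to describe the network at all times between the fluid scale and stationarity. To our knowledge, both the intermediate regime and the multiclass steady-state limit in case (R) are new.

Several tools are borrowed. The root $\sigma$ below is classical, as is the single-class finite-source queue (Takács [16]). Section 4 uses the path method of Diaconis and Stroock [7], Fill's treatment of nonreversible chains [8], and a discrete form of the Feynman–Kac bound for occupation times [11, Appendix 1]. We prove the versions that we need.

### 1.3. The main result and its special cases

Let $Q_j(t)$ be the queue length at client station $j$. Let $Y(t)$ be the vector of the numbers of free units, divided by $N$. For $y\in\mathbb R^r$ put
$$|y|=\sum_i|y_i|,\qquad a(y)=\sum_i\lambda_iy_i .$$
Thus $Na(Y(t))$ is the input rate of the bottleneck. Inequalities between vectors are coordinatewise.

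Let $\varphi(s)=\mathbb Ee^{-s\xi}$. For $b>\mu$ let $\sigma(b)$ be the root in $(0,1)$ of $\sigma=\varphi(b-b\sigma)$, and put $\sigma(b)=1$ for $b\le\mu$. Define
$$g(b)=b\,\sigma(b).$$
For exponential $\xi$ we have $g(b)=\min(b,\mu)$.

For $z\ge0$, $z\ne0$, and $b>0$, define the number $\vartheta_z(b)$ and the vector $X_z(b)$ by
$$X_{z,i}(b)=z_ie^{\lambda_i\vartheta_z(b)},\qquad a(X_z(b))=b .$$
With a prime denoting the derivative in $b$,
$$X'_{z,i}=\lambda_iX_{z,i}\,\vartheta_z'=\frac{\lambda_iX_{z,i}}{\sum_l\lambda_l^2X_{z,l}} . \tag{1.1}$$

For $y\ge0$ with $a(y)\ge\mu$ put
$$U(y,z)=\sum_i\Big(y_i\log\frac{y_i}{z_i}-y_i+z_i\Big)-\int_\mu^{a(y)}\vartheta_z(g(b))\,db,\qquad V(y)=\min_zU(y,z). \tag{1.2}$$
The term $y_i\log(y_i/z_i)$ is $0$ if $y_i=0$ and is $+\infty$ if $y_i>z_i=0$. Put $V(y)=0$ when $a(y)<\mu$. We call $V$ the *potential*. By Lemma 2.1, the minimum is attained at a single point $\zeta(y)$, which is the unique solution $z$ of
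$$y=z+\int_\mu^{a(y)}X_z'(g(b))\,db . \tag{1.3}$$

Let $c_*=V(\alpha)$. By the same lemma, $V(X_\alpha(b))$ increases continuously and strictly from $0$ to $c_*$ as $b$ runs from $\mu$ to $a(\alpha)$. For $c\in[0,\infty]$ let $y(c)$ be the point of this arc at which $V=\min(c,c_*)$. Put
$$z(c)=\zeta(y(c)),\qquad q(c)=1-|z(c)|,\qquad \rho_j(c)=\frac1{\mu_j}\sum_i\lambda_{i,j}z_i(c).$$

**Theorem 1.1.** *Assume (M) or (R). Let $t_N\to\infty$ and $N^{-1}\log t_N\to c\in[0,\infty]$. Then, in probability,*
$$Y(t_N)\to z(c),\qquad Q_k(t_N)/N\to q(c).$$
*In case (M), for all integers $l_1,\dots,l_{k-1}\ge0$,*
$$\lim_{N\to\infty}\mathbb P\{Q_j(t_N)=l_j\text{ for all }j<k\}=\prod_{j<k}[1-\rho_j(c)]\,\rho_j(c)^{l_j}.$$

For the Markovian network the formulas are elementary.

**Corollary 1.2.** *In case (M), for $0\le c\le c_*$,*
$$z_i(c)=\frac{\alpha_ie^{-\lambda_i\theta}}{1+\lambda_iw}, \tag{1.4}$$
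*where $(\theta,w)$ is the unique nonnegative solution of*
$$\sum_i\frac{\lambda_i\alpha_ie^{-\lambda_i\theta}}{1+\lambda_iw}=\mu,\qquad \sum_i\alpha_ie^{-\lambda_i\theta}\log(1+\lambda_iw)-\mu w=c .$$
*We have $w=0$ at $c=0$ and $\theta=0$ at $c=c_*$. If the $\lambda_i$ are not all equal, then $q$ is strictly increasing on $[0,c_*]$, and the Markov process of the ordered queue contents has total variation mixing time $e^{c_*N+o(N)}$.*

The value $q(0)$ is obtained by letting first $N\to\infty$ and then $t\to\infty$ (Lemma 2.2). The steady-state value $q(\infty)$ corresponds to the opposite order.

**Corollary 1.3.** *Assume (M) or (R). If all $\lambda_i$ are equal, then $q\equiv1-1/\varrho_k$. Otherwise $q(0)<q(\infty)$.*

The value $q(0)$ depends on $\xi$ only through its mean. The steady-state value does not have this property.

**Corollary 1.4.** *Consider case (R) with $r=2$ and $\lambda_1\ne\lambda_2$. Let $\xi$ and $\tilde\xi$ have the same mean and different laws, and mark quantities belonging to $\tilde\xi$ with a tilde.*

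*(i) If $\varphi\le\tilde\varphi$ on $[0,\infty)$, then $q(\infty)>\tilde q(\infty)$. This applies whenever $\xi$ is smaller than $\tilde\xi$ in the convex order. In particular, constant gaps give the strictly longest queue.*

*(ii) Without any order assumption, there are $\alpha,\lambda_1,\lambda_2$ for which $q(\infty)\ne\tilde q(\infty)$.*

Thus the product-form value of $q(\infty)$ is correct for all class parameters only when $\xi$ is exponential.

### 1.4. Discussion and a simple example

We call the bottleneck queue the *stack*. Informally, the mechanism is as follows. During the initial filling, units enter the stack by sampling without replacement with weights $\lambda_i$. This gives the factor $e^{-\lambda_i\theta}$ in (1.4). A bottom portion that leaves $Ny$ units outside it survives for a time of about $e^{NV(y)}$. At time $e^{cN}$ the surviving portion therefore leaves $Ny(c)$ units outside. These units have reached the equilibrium of a smaller network, which gives the factor $(1+\lambda_iw)^{-1}$. The two factors are those of the large-population means in Wallenius' and Fisher's noncentral hypergeometric laws.

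The effect can be as large as possible. Take $k=1$, $\mu=1$, $\alpha=(\varepsilon,1-\varepsilon)$, $\lambda_1=L$ and $\lambda_2=1$. As $L\to\infty$, the fraction of units at the bottleneck has the following limits.

| Regime | Limit |
|---|---|
| $q(0)$, any law of the gaps | $\varepsilon$ |
| $q(\infty)$, exponential gaps | $\sqrt\varepsilon$ |
| $q(\infty)$, constant gaps | $1$ |

For the first line, the equation $L\varepsilon e^{-L\theta}+(1-\varepsilon)e^{-\theta}=1$ forces $\theta\to0$ and $e^{-L\theta}\to0$. For the second, $q(\infty)=w$, and the limiting equation $\varepsilon/w+(1-\varepsilon)/(1+w)=1$ gives $w=\sqrt\varepsilon$.

For the third line, $g(b)\to0$ as $b\to\infty$, and $z=\zeta(\alpha)$ has $z_1\le1/L$. Suppose that $z_2\ge\delta>0$ along a sequence $L\to\infty$. Choose $b_0$ with $g\le\delta/2$ on $[b_0,\infty)$. On this half-line $e^{\vartheta_z(g(b))}\le1/2$, so (1.1) gives $X'_{z,2}(g(b))\ge(1+L2^{1-L}/\delta)^{-1}$. Since $a(\alpha)\to\infty$, this contradicts (1.3). Hence $|z|\to0$.

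The normalized bottleneck queue is given in [2] as $(1-1/\varrho_k)(1-e^{-\varrho_k\mu_kt})$. Under LCFS this is correct when the $\lambda_i$ are equal. Otherwise Chebyshev's sum inequality gives $\mu<a(\alpha)|X_\alpha(\mu)|$, so $q(0)<1-1/\varrho_k$ and that formula does not apply. We use only the model of [2], and none of its results.

We make no claim for $k>1$ with non-exponential gaps, or about the comparison in Corollary 1.4(i) for more than two classes.

### 1.5. Plan of the paper

Section 2 studies the potential and states the fluid limit. Section 3 estimates the stationary law of an embedded chain. Section 4 shows that the top of the stack relaxes while the bottom stays in place. Section 5 proves the theorem and the corollaries. The fluid limit is proved in the Appendix.

Below, "whp" means with probability tending to $1$ as $N\to\infty$. The letter $C$ denotes constants that do not depend on $N$.

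## 2. The potential and the normalized queue lengths

For $b\ge\mu$, the number $s=b-g(b)$ solves
$$b\int_0^\infty e^{-st}\,\mathbb P\{\xi>t\}\,dt=1 . \tag{2.1}$$
The integral is continuously differentiable in $s\ge0$, with negative derivative. Hence $g$ is positive and continuously differentiable on $[\mu,\infty)$, and
$$g(\mu)=\mu,\qquad g'<1 . \tag{2.2}$$
Let $\mathcal Y=\{y\ge0:a(y)\ge\mu\}$ and $\Delta=\{z\ge0:a(z)=\mu\}$.

**Lemma 2.1.** *For $y\in\mathcal Y$, the function $U(y,\cdot)$ has a unique minimizer $\zeta(y)$, which is the unique solution of (1.3). It lies in $\Delta$, has the same support as $y$, and satisfies $\zeta(y)\le y$. Moreover $V(y)=\inf_{z>0}U(y,z)$. The functions $V$ and $\zeta$ are continuous, $V=0$ on $\Delta$, and*
$$V(y')<V(y)\quad\text{if }\ 0\le y'\le y,\ \ y'\ne y,\ \ a(y)>\mu . \tag{2.3}$$

**Proof.** If $z_i=0<y_i$, then $U=\infty$. If $y_i=0$, then $U$ is strictly increasing in $z_i$. We may therefore restrict attention to $z$ with the same support as $y$. On this support write $z_i=e^{h_i}$.

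The set $\{(h,\vartheta):\sum_i\lambda_ie^{h_i+\lambda_i\vartheta}\le b\}$ is convex, so $\vartheta_z(b)$ is concave in $h$. Thus $U$ is strictly convex in $h$. With $M=\max_ih_i/\lambda_i$ we have $-\vartheta_z(g(b))\ge M-C$ on $[\mu,a(y)]$. Therefore
$$U(y,z)\ge\sum_ie^{h_i}-\mu M+\sum_iy_i(\lambda_iM-h_i)-C,$$
and the right-hand side tends to infinity with $|h|$. So there is exactly one critical point, and it is the minimizer.

Since $\partial\vartheta_z/\partial h_i=-X'_{z,i}$, the critical point equation is (1.3). Conversely, every solution of (1.3) has the same support as $y$. Equation (1.3) gives $z\le y$. As $a(X_z')=1$, it also gives $a(z)=\mu$. For $y\in\Delta$ we get $\zeta(y)=y$ and $V(y)=0$.

The function $U(y,\cdot)$ is continuous where it is finite, so $V(y)=\inf_{z>0}U(y,z)$. Hence $V$ is upper semicontinuous on $\mathcal Y$. It is lower semicontinuous because $U$ is lower semicontinuous on $\mathcal Y\times\Delta$ and $\Delta$ is compact. Uniqueness of the minimizer now gives continuity of $\zeta$.

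Finally, let $a(y)>\mu$, $y_i>0$ and $z=\zeta(y)$. Then
$$\frac{\partial U}{\partial y_i}(y,z)=\log\frac{y_i}{X_{z,i}(g(a(y)))} .$$
This is positive, because (1.3) and (2.2) give
$$y_i-X_{z,i}(g(a(y)))=\int_\mu^{a(y)}X'_{z,i}(g(b))\,[1-g'(b)]\,db>0 .$$
Thus $V(y-se_i)\le U(y-se_i,z)<V(y)$ for small $s>0$, where $e_i$ is the $i$th unit vector. Together with continuity, this proves (2.3). ∎

**Lemma 2.2.** *Assume (M) or (R).*

*(i) For $j<k$, the variables $Q_j(t)$ are tight uniformly in $t$ and $N$. Their maximum over a time interval of fixed length is $o(N)$ in probability.*

*(ii) Uniformly on bounded intervals, $Y(t)$ converges in probability to the solution of*
$$\frac{d\bar Y_i}{dt}=-\Big(1-\frac{\mu}{a(\bar Y)}\Big)\lambda_i\bar Y_i,\qquad \bar Y(0)=\alpha . \tag{2.4}$$
*This solution decreases strictly along the curve $X_\alpha$ and tends to $X_\alpha(\mu)$.*

*(iii) If $t_N\to\infty$, then $a(Y(t_N))\to\mu$ in probability.*

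The proof is in the Appendix.

## 3. Asymptotic properties of the stationary distribution

For an integer vector $n\le(N_1,\dots,N_r)$, *network $n$* has $n_i$ units of class $i$, with the same rates and the same parameter $N$ as before. In Sections 3 and 4 we write $y=n/N$.

A state is a pair $x=(\omega,\eta)$. The word $\omega$ lists the classes in the stack from bottom to top. The tuple $\eta$ consists of the words at stations $j<k$, and is absent in case (R). The numbers of letters are $|\omega|$ and $|\eta|$. We identify a word $v$ with the state $(v,\emptyset)$.

Let $n_v$ be $n$ minus the letter counts of $v$, and put $y_v=n_v/N$ and $a_v=a(y_v)$. Let $B_v$ be the set of states in which $v$ is a prefix of $\omega$.

We observe the network just after certain instants, called *ticks*.

* In case (R) the ticks are the departure instants. The states are the words with $n_\omega\ne0$.
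* In case (M) we uniformize with a Poisson clock of rate $\Lambda N$, where $\Lambda=2\sum_{i,j}\lambda_{i,j}+2\sum_j\mu_j$. The ticks are the points of this clock. They are independent of the embedded chain.

Let $P$ be the transition matrix of the embedded chain. We shall use the following *restart property*: from a tick at which the state lies in $B_u$, and until a unit of $u$ departs, the other units evolve as network $n_u$.

For $x\ne\emptyset$, obtain the parent $x^-$ by removing the top unit of the nonempty client station with the smallest index. The states then form a tree of depth at most $N$. For some constant $\gamma>0$,
$$P(x,x^-)\ge\gamma,\qquad P(x,x)\ge\gamma/N,\qquad P(x^-,x)\ge\gamma/N^2 . \tag{3.1}$$
In case (R) these are the transitions with zero, one and two arrivals.

Let $\pi$ be the stationary law of the chain, and put
$$W(x)=\pi(x)/\pi(\emptyset),\qquad Z(n)=\sum_xW(x).$$
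By (3.1), $\gamma N^{-2}\le W(x)/W(x^-)\le\gamma^{-1}$. Hence
$$\log(1/\pi(x))\le CN\log N . \tag{3.2}$$

For a word $v=i_1\dots i_m$, let $v^l$ be its prefix of length $l$. Write $y^l=y_{v^l}$ and $a_l=a(y^l)$, and define
$$\widetilde W(v)=\prod_{l=1}^m\frac{\lambda_{i_l}y^{l-1}_{i_l}}{g(a_{l-1})}.$$

**Lemma 3.1.** *Uniformly in $n$ and $v$, we have $W(v)\le e^{o(N)}\widetilde W(v)$. If $a_v\ge\mu$, then also $W(v)\ge e^{-o(N)}\widetilde W(v)$. Further,*
$$Z(n_v)\le W(B_v)/W(v)\le CN\max_{n'\le n_v}Z(n'). \tag{3.3}$$
*In case (M) there is $\bar\rho<1$ with the following property. For every state $x$ and every $d\ge0$, the states obtained from $x$ by stacking at least $d$ further units at stations $j<k$ have total weight at most $C\bar\rho^{\,d}W(x)$.*

**Proof.** *Case (M).* Detailed balance holds. Stacking a unit of class $i$ at station $j$ multiplies $W$ by $\lambda_{i,j}/(N\mu_j)$ times the number of free units of that class. For $j<k$ these factors sum over $i$ to at most $\varrho_j+o(1)$, which gives the last assertion. The other assertions follow from $g(b)=\min(b,\mu)$ and $W(B_v)=W(v)Z(n_v)$.

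*Case (R).* Put
$$p(v)=\prod_{l=1}^m\frac{\lambda_{i_l}y^{l-1}_{i_l}}{a_{l-1}},\qquad R_l=\frac{W(v^l)}{p(v^l)},\qquad G_{l,m}=\mathbb P\Big\{\sum_{j=l}^m\frac{E_j}{a_j}\le\xi\Big\},$$
where the $E_j$ are independent standard exponential variables, independent of $\xi$.

The chain leaves $B_v$ only from $v$, and does so with probability $\varphi(a_m)=1-G_{m,m}$. It enters $B_v$ only from a proper prefix $v^l$. This happens when the letters $i_{l+1},\dots,i_m$ and then at least one more unit arrive within one gap, which has probability $G_{l,m}\,p(v)/p(v^l)$. Equating the two stationary flows gives
$$R_0=1,\qquad (1-G_{m,m})R_m=\sum_{l<m}G_{l,m}R_l . \tag{3.4}$$
We must compare $R_m$ with $\widetilde W(v)/p(v)=\prod_{j<m}\sigma(a_j)^{-1}$.

Let $\nu_b(d)$ be the probability that a mixed Poisson variable with parameter $b\xi$ exceeds $d$. Then $\nu_{a_m}(d)\le G_{m-d,m}\le\nu_{a_{m-d}}(d)$. The series
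$$\Gamma(b,s)=\sum_{d\ge0}\nu_b(d)s^d=\frac{1-\varphi(b-bs)}{1-s},\qquad \Gamma(b,1)=\frac b\mu,$$
converges uniformly for bounded $b$ and $0\le s\le1$. It is strictly increasing in $s$ when $b>0$, and $\Gamma(b,\sigma(b))=\min(1,b/\mu)$.

Given a continuous function $s(\cdot)$ with values in $(0,1]$, let $F_m=\prod_{j=1}^ms(a_j)^{-1}$. Since $a_{j-1}-a_j=O(1/N)$, dominated convergence gives, uniformly in $n$ and $v$,
$$\sum_{l\le m}G_{l,m}F_l/F_m=\sum_{d\le m}\nu_{a_m}(d)\,s(a_m)^d+o(1). \tag{3.5}$$

Take $s(b)=e^{-\varepsilon}\sigma(b)$. Then (3.5) is less than $1$ for large $N$, and induction in (3.4) gives $R_m\le F_m$. Since $\varepsilon$ is arbitrary, the upper bound follows.

Next take $s(b)=\sigma(b)^{1-\varepsilon}$. There is $d_0$ such that, for large $N$, (3.5) exceeds $1$ whenever $m\ge d_0$ and $a_m\ge\mu+\varepsilon$. Also $R_m\ge\nu_\mu(1)R_{m-1}$ whenever $a_m\ge\mu$. Use this last inequality for $m<d_0$ and induction afterwards. We obtain $R_m\ge C_\varepsilon^{-1}F_m$ as long as $a_m\ge\mu+\varepsilon$. The $O(\varepsilon N)$ indices with $\mu\le a_m<\mu+\varepsilon$ cost a further factor $e^{-C\varepsilon N}$. This proves the lower bound.

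It remains to prove (3.3) for $v\neq\emptyset$. Start network $n$ empty, and let $T(n)$ be the mean number of ticks up to and including the first one that finds no unit to serve. Such ticks are regeneration points, and their long-run frequency is $\pi(\emptyset)\varphi(a(y))$. Thus $T(n)=Z(n)/\varphi(a(y))$.

By the restart property, the mean exit time from $B_v$, starting at $\omega\in B_v$, is the sum of $T(n_u)$ over the prefixes $u$ of $\omega$ that extend $v$, including $u=v$. Finally, $W(B_v)$ equals the flow $W(v)\varphi(a_v)$ times the mean length of a sojourn in $B_v$. This gives (3.3). ∎

From now on, $\mathcal K$ is a compact subset of $\{y>0:a(y)>\mu\}$. A state of network $n$ is called *$\varepsilon$-typical* if
$$V(y_\omega)\le\varepsilon,\quad\text{and}\quad |\zeta(y_u)-\zeta(y)|\le\varepsilon\ \text{ for every prefix $u$ of $\omega$ with $a_u\ge\mu$}.$$

**Lemma 3.2.** *(i) Uniformly in $n$, $Z(n)\le e^{NV(y)+o(N)}$.*

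*(ii) Uniformly in $y\in\mathcal K$, $Z(n)\ge e^{NV(y)-o(N)}$.*

*(iii) For each $\varepsilon>0$ there is $\beta>0$ such that, for large $N$ and all $y\in\mathcal K$, the states that are not $\varepsilon$-typical have $\pi$-measure at most $e^{-\beta N}$.*

**Proof.** For $z>0$, the numbers
$$p_b^z(i)=\lambda_iX_{z,i}(g(b))/g(b),\qquad i=1,\dots,r,$$
form a probability vector. Put $p^z(v)=\prod_lp^z_{a_{l-1}}(i_l)$, so that $\sum_vp^z(v)\le N+1$. We have
$$\log\frac{\widetilde W(v)}{p^z(v)}=\sum_l\log\frac{y^{l-1}_{i_l}}{z_{i_l}}-\sum_l\lambda_{i_l}\vartheta_z(g(a_{l-1})).$$
Stirling's formula evaluates the first sum. The second is $N$ times a Riemann sum, because $\lambda_{i_l}=N(a_{l-1}-a_l)$. Hence, for $a_v\ge\mu$,
$$\widetilde W(v)=p^z(v)\exp\{N[U(y,z)-U(y_v,z)]+o(N)\}. \tag{3.6}$$
The error is uniform in $n$ and $v$, and locally uniform in $z>0$.

(i) We have $U(y_v,z)\ge V(y_v)\ge0$. So the words with $a_v\ge\mu$ have total $\widetilde W$-weight at most $e^{NU(y,z)+o(N)}$. By Lemma 2.1 and compactness, for each $\varepsilon>0$ there is a finite set of points $z>0$ over which the minimum of $U(y,z)$ is at most $V(y)+\varepsilon$, for all $y\in\mathcal Y$ with $|y|\le1$.

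The factors in $\widetilde W$ for the letter following a prefix $u$ sum to at most $1/\sigma(a_u)$. This is bounded, and it equals $1$ when $a_u\le\mu$. Including the words with $a_v<\mu$ therefore multiplies the bound by at most $CN$. For the same reason, the total weight is at most $N+1$ if $a(y)<\mu$. Lemma 3.1 now gives (i).

(ii) Take $z=\zeta(y)$. Draw the letters $i_l$ successively with the laws $p^z_{a_{l-1}}$, and stop when $a_l<\mu+\max_i\lambda_i/N$. By (1.1), the sums
$$\sum_l\big[\mathbf 1\{i_l=i\}-\lambda_{i_l}X'_{z,i}(g(a_{l-1}))\big]$$
are martingales with bounded increments, and there are $O(N)$ steps. By (1.3), the resulting word $v$ satisfies $y_v=z+o(1)$ whp. In that event $v$ is a state, since $z>0$, and $U(y_v,z)=o(1)$. Now (3.6) and Lemma 3.1 give (ii).

(iii) Keep $z=\zeta(y)$. If $V(y_\omega)>\varepsilon$, then $U(y_\omega,z)>\varepsilon$. By (3.6), Lemma 3.1 and (ii), such states have total measure at most $e^{-\varepsilon N+o(N)}$.

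For $a_u\ge\mu$, relations (3.3), (3.6) and (2.3), together with (i) and (ii), give
$$\pi(B_u)\le p^z(u)\exp\{-N[U(y_u,z)-V(y_u)]+o(N)\}.$$
The continuous function $U(y',\zeta(y))-V(y')$ is positive on the compact set
$$\{(y,y')\in\mathcal K\times\mathcal Y:\ |y'|\le1,\ |\zeta(y')-\zeta(y)|\ge\varepsilon\}.$$
Summing over the words $u$ with $|\zeta(y_u)-z|>\varepsilon$ proves (iii). ∎

## 4. Relaxation of the top of the stack and stability of its bottom

All estimates in this section are uniform in $y\in\mathcal K$. Choose $\delta_0>0$ so that the closed $2\delta_0$-neighbourhood $\mathcal K'$ of $\mathcal K$ still lies in $\{y>0:a(y)>\mu\}$. For $0<\delta\le\delta_0$ put
$$\ell=\lfloor\delta N\rfloor,\qquad A=\{x:|\omega|\le\ell\}.$$
Lemma 3.1 and its proof give, with $C$ independent of $\delta$,
$$|\log W(x)|\le C\delta N+o(N)\qquad\text{if }|\omega|\le\ell,\ |\eta|\le\ell . \tag{4.1}$$

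Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and let $P^*$ be the adjoint of $P$. Define
$$\mathcal E(f)=\sum_{x\ne\emptyset}\pi(x)[f(x)-f(x^-)]^2,$$
and let $\mathcal E_v(f)$ be the part of this sum over $B_v\setminus\{v\}$.

The difference $\|f\|^2-\|Pf\|^2$ is the $\pi$-average of the variance of $f$ under $P(x,\cdot)$. That variance is at least $P(x,x)\sum_{x'}P(x,x')[f(x)-f(x')]^2$. The same holds for $P^*$, which has the same diagonal and satisfies $\pi(x^-)P^*(x^-,x)=\pi(x)P(x,x^-)$. By (3.1),
$$\|f\|^2-\max\{\|Pf\|^2,\|P^*f\|^2\}\ge\gamma^2N^{-1}\mathcal E(f). \tag{4.2}$$

By Lemmas 3.1 and 3.2(i), the descendants of a state $x=(\omega,\eta)$ in the tree have total measure at most $C\pi(x)$ if $\eta\ne\emptyset$. If $\eta=\emptyset$, their measure is at most $e^{NV(y_\omega)+o(N)}\pi(x)$. Apply the Cauchy–Schwarz inequality along paths in the tree and change the order of summation. This gives
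$$\sum_{x\in B_v}\pi(x)[f(x)-f(v)]^2\le e^{NV(y_v)+o(N)}\mathcal E_v(f), \tag{4.3}$$
$$\sum_{x=(\omega,\eta)}\pi(x)[f(x)-f(\omega)]^2\le CN\mathcal E(f). \tag{4.4}$$

For $|v|\le\ell$, (3.3) and Lemma 3.2(ii), applied to $\mathcal K'$, give $\pi(B_v)\ge\pi(v)e^{NV(y_v)-o(N)}$. Average the inequality $f(v)^2\le2[f(x)-f(v)]^2+2f(x)^2$ over $x\in B_v$ and use (4.3). The result is
$$\pi(v)f(v)^2\le e^{o(N)}\big[\mathcal E_v(f)+e^{-NV(y_v)}\|f\mathbf 1_{B_v}\|^2\big].$$
Each state lies in at most $N+1$ of the sets $B_v$. We sum over $v$, and use (4.4) and the bound $\sum_\eta\pi(v,\eta)\le C\pi(v)$. It follows that, if $V(y_v)\ge d$ for all $|v|\le\ell$, then
$$\|f\mathbf 1_A\|^2\le e^{o(N)}\big[\mathcal E(f)+e^{-Nd}\|f\|^2\big]. \tag{4.5}$$

The first lemma says that the state becomes typical somewhat before time $e^{NV(y)}$.

**Lemma 4.1.** *For each $\varepsilon>0$ there is $\kappa>0$ such that the state after $m$ steps is $\varepsilon$-typical whp, uniformly in $y\in\mathcal K$, in the initial state, and in $m\ge e^{N(V(y)-\kappa)}$.*

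**Proof.** Take $\beta$ from Lemma 3.2(iii). By (4.1), Lemma 3.2 and continuity of $V$, we can fix $\delta$ so small that
$$\pi(B_v)\ge W(v)Z(n_v)/Z(n)\ge e^{-\beta N/2}\qquad\text{for }|v|=\ell .$$
By (2.3) and compactness, there is $\kappa>0$ such that $V(y_v)\le V(y)-3\kappa$ for these words.

Let $h$ be a probability density with respect to $\pi$. For $|v|=\ell$, inequality (4.3) bounds the variance of $h$ on $B_v$. Hence
$$\|h\mathbf 1_{B_v}\|^2\le e^{N(V(y)-3\kappa)+o(N)}\mathcal E_v(h)+e^{\beta N/2}\Big(\sum_{x\in B_v}\pi(x)h(x)\Big)^2 .$$
These sets $B_v$ are disjoint and cover the complement of $A$. Sum over $v$, and add (4.5) with $d=\min_{\mathcal K'}V>0$. The last term of (4.5) can be absorbed into the left-hand side. With $M=2e^{\beta N/2}$ we get
$$\|h\|^2\le e^{N(V(y)-3\kappa)+o(N)}\mathcal E(h)+M .$$
By (4.2), for large $N$,
$$\|P^*h\|^2-M\le\big(1-e^{-N(V(y)-2\kappa)}\big)\big(\|h\|^2-M\big).$$
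The densities $h_m$ of the chain satisfy $h_{m+1}=P^*h_m$, and $\log\|h_0\|^2\le CN\log N$ by (3.2). So $\|h_m\|^2\le M+1$ for $m\ge e^{N(V(y)-\kappa)}$. By the Cauchy–Schwarz inequality, the probability of an atypical state is at most $(M+1)^{1/2}e^{-\beta N/2}$, which tends to $0$. ∎

The second lemma says that the stack stays nonempty almost until that time.

**Lemma 4.2.** *Let $\varepsilon>0$, and let $\delta$ be sufficiently small. Uniformly in $y\in\mathcal K$ and in initial states with $|\omega|=\ell$ and $|\eta|\le\ell$, whp the word $\omega$ is nonempty during the first $e^{N(V(y)-\varepsilon)}$ steps. In case (R) this holds for all initial states with $|\omega|\ge\ell$.*

**Proof.** The length $|\omega|$ decreases by at most one in a step, so the second assertion follows from the first. Put $d=V(y)-\varepsilon$, and take $\delta$ so small that $V(y_v)\ge d$ for $|v|\le\ell$. Let $x$ be the initial state.

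*The number of visits to $A$.* By (4.2) and (4.5), there is $J=e^{o(N)}$, $J\ge2$, such that
$$\|f\mathbf 1_A\|^2\le J\big[\|f\|^2-\|Pf\|^2+e^{-Nd}\|f\|^2\big]\qquad\text{for all }f.$$
Apply this to $\chi f$, where $\chi=(1-\mathbf 1_A/J)^{-1/2}$. We obtain
$$\|P(\chi f)\|^2\le(1+2e^{-Nd})\|f\|^2 .$$
Let $L$ be the number of visits to $A$ at steps $1,\dots,\lfloor e^{Nd}\rfloor$. Iterate the last inequality starting from $f=1$, and note that $\chi\ge e^{1/(2J)}$ on $A$. This gives
$$\mathbb E_x\,e^{L/(2J)}\le e\,\pi(x)^{-1/2}.$$
By (3.2) and Markov's inequality, $L\le JN^2$ whp.

*The other stations.* Let $D=\{(\omega,\eta)\in A:|\eta|>\delta_0N\}$. This set is empty in case (R). The chain watched only on $A$ leaves the restriction of $W$ to $A$ invariant. So the probability that the visit to $A$ with any given index falls in $D$ is at most
$$W(D)/W(x)\le e^{C\delta N+o(N)}\bar\rho^{\,\delta_0N},$$
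by (4.1) and Lemma 3.1. For small $\delta$ this is exponentially small. Whp, none of the first $JN^2+1$ visits falls in $D$.

*The drift.* On $A\setminus D$ the normalized vector of free units lies in $\mathcal K'$. The normalized input rate $a$ of the stack is therefore at least some constant $\mu'>\mu$. Fix $s\in(\sigma(\mu'),1)$. When $\omega\ne\emptyset$, one step multiplies $s^{|\omega|}$ on average by
$$1+\Lambda^{-1}(1-s)(\mu/s-a)\ \text{ in case (M)},\qquad s^{-1}\varphi(a-as)+o(1)\ \text{ in case (R)}.$$
Both expressions are less than $1$ for large $N$. Every sojourn in $A$ begins with $|\omega|=\ell$. By optional stopping, it reaches $\omega=\emptyset$ before leaving $A\setminus D$ with probability at most $s^\ell$. Since $(JN^2+1)s^\ell\to0$, the lemma follows. ∎

## 5. Proofs of the main result and the special cases

**Proof of Theorem 1.1.** In this proof $y_u$ refers to the full population $(N_1,\dots,N_r)$. Fix $c$, and put $\bar c=\min(c,c_*)$ and $z=z(c)$. For $d\ge0$ consider the following statement.

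> $H(d)$: For every $\varepsilon>0$ and every sequence $t_N\to\infty$ with $N^{-1}\log t_N\to c$, whp the stack at time $t_N$ has a prefix $u$ with $a_u\ge\mu$, $|V(y_u)-d|\le\varepsilon$ and $|\zeta(y_u)-z|\le\varepsilon$.

We first show that $H(d)$ holds for arbitrarily small $d\ge0$.

*Step 1: $H(\bar c)$ holds.* If $c\ge c_*$, take the empty prefix. Otherwise fix $c'\in(c,c_*)$ and a small $\delta>0$, and let $h=\lfloor N(1-|y(c')|)\rfloor$. Let $\tau$ be the first tick after which the stack has at least $h+\lfloor\delta N\rfloor$ units. In case (M) it then has exactly this number. Let $u$ consist of the first $h$ letters at time $\tau$.

The limiting height of the stack in Lemma 2.2(ii) is strictly increasing. Therefore $\tau$ is bounded in probability and $y_u\to y(c')$ in probability. Also $|\eta|=o(N)$ at time $\tau$. The number of ticks before $t_N$ is $e^{cN+o(N)}$ whp. Apply Lemma 4.2 to network $n_u$, with $\varepsilon=(c'-c)/2$. It shows that whp $u$ is still a prefix at time $t_N$. Taking $c'$ close to $c$ proves $H(\bar c)$.

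If $c=0$ this is all we need, so assume $c>0$ in Steps 2 and 3.

*Step 2: in case (M), $H(d)$ holds for $0<d<\bar c$.* Let $\mathcal K$ be a compact neighbourhood of $y(c)$. Given $\varepsilon<d$, take $\kappa$ from Lemma 4.1. If $c\ge c_*$, let $\tau=0$ and $u=\emptyset$. Otherwise take $\tau$ and $u$ from Step 1, with $c'<c+\kappa/2$ so close to $c$ that whp $y_u\in\mathcal K$ and $|\zeta(y_u)-z|\le\varepsilon$.

Run network $n_u$ from time $\tau$. By Step 1, whp it describes the units outside $u$ until time $t_N$. Given the past at $\tau$, the number of ticks in $(\tau,t_N]$ is independent of its embedded chain, and whp this number exceeds $e^{N(V(y_u)-\kappa)}$. By Lemma 4.1, its state at time $t_N$ is $\varepsilon$-typical whp.

Along the prefixes $v$ extending $u$, the value $V(y_v)$ then falls in steps of size $o(1)$ from above $d$ to at most $\varepsilon$. One of these prefixes has $V(y_v)=d+o(1)$, and it satisfies $|\zeta(y_v)-z|\le2\varepsilon$. This proves $H(d)$.

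*Step 3: in case (R), $H(d)$ implies $H(2d/3)$ for $0<d\le\bar c$.* Here the number of ticks depends on the chain, so we approach $t_N$ in stages. Let
$$\mathcal K=\{y:\ y\ge z/2,\ |y|\le1,\ V(y)\ge d/2\}.$$
Take $\varepsilon<\min(d/2,\min_iz_i/4)$, and take $\kappa$ from Lemma 4.1. We may decrease $\kappa$ so that $\kappa<d/10$. Put
$$s_N=e^{N(d-\kappa/2)},\qquad m=\lfloor\mu Ns_N-e^{0.6Nd}\rfloor .$$

Since $s_N=o(t_N)$, statement $H(d)$ applies at time $t_N-s_N$. Whp it gives a prefix $u$ with $|V(y_u)-d|\le\kappa/4$ and $|\zeta(y_u)-z|\le\varepsilon$. Choose the shortest such prefix. As $y_u\ge\zeta(y_u)$, we have $y_u\in\mathcal K$. By Lemma 2.2(iii), whp the number of units above $u$ is at least a fixed positive multiple of $N$.

Let $\tau$ be the next tick. By Lemma 4.2, whp $u$ survives for $m$ ticks after $\tau$. Since $m\ge e^{N(V(y_u)-\kappa)}$, Lemma 4.1 shows that whp the state of network $n_u$ at the $m$th of these ticks is $\varepsilon$-typical. At that tick the stack therefore has a prefix $v$ with
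$$V(y_v)=2d/3+o(1),\qquad |\zeta(y_v)-z|\le2\varepsilon .$$
Again $y_v\in\mathcal K$. Since $V(y_\omega)\le\varepsilon<d/2$, the number of units above $v$ is at least a fixed positive multiple of $N$. By Lemma 4.2, whp $v$ survives for $\lceil2e^{0.6Nd}\rceil$ further ticks.

Lorden's inequality [15] bounds the mean overshoot of a renewal process with gaps $\xi$, over any level, by $\mathbb E\xi^2/\mathbb E\xi$. So $N(\tau-t_N+s_N)$ has bounded mean. Moreover $\sqrt m=o(e^{0.6Nd})$. By Chebyshev's inequality, whp $t_N$ lies between the ticks numbered $m$ and $m+\lceil2e^{0.6Nd}\rceil$ after $\tau$. Hence $v$ is a prefix at time $t_N$, which proves $H(2d/3)$.

*Step 4: the free units.* Apply $H(d)$ with small $d$ and $\varepsilon$. By (2.3) and compactness, $a_u-\mu$ is then small. The vectors $\zeta(y_u)$ and $Y(t_N)$ are both at most $y_u$. Therefore
$$|Y(t_N)-\zeta(y_u)|\le\frac{[a_u-a(Y(t_N))]+[a_u-\mu]}{\min_i\lambda_i}.$$
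Lemma 2.2(iii) gives $Y(t_N)\to z$. Lemma 2.2(i) then gives $Q_k(t_N)/N\to1-|z|$.

*Step 5: the non-bottleneck stations.* Fix $S>0$ and consider the interval $[t_N-S/N,\,t_N]$. The number of transitions in it is tight, so $Y=z+o(1)$ throughout, in probability. The inputs to the stations $j<k$ can therefore be coupled with Poisson streams of rates $N\mu_j\rho_j(c)$, so that whp they agree on this interval. These streams are independent of one another, of the past and of the departure instants. The queue lengths at the left endpoint are tight, and $\rho_j(c)\le\varrho_j<1$. Let $N\to\infty$ and then $S\to\infty$. Ergodicity of the $M/M/1$ queue gives the product of geometric laws. ∎

The corollaries use one observation. Suppose that the $\lambda_i$ are not all equal, that $z,z'\in\Delta$, and that $z_i'-z_i$ has the sign of $\lambda^*-\lambda_i$ for some $\lambda^*>0$ and all $i$. Then
$$|z'|-|z|=\sum_i(z_i'-z_i)(1-\lambda_i/\lambda^*)>0 . \tag{5.1}$$

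**Proof of Corollary 1.2.** Here $g=\mu$ on $[\mu,\infty)$, and $\vartheta_z(\mu)=0$ for $z\in\Delta$. Equation (1.3) becomes $y_i=z_i(1+\lambda_iw)$, where $w\ge0$ is determined by $a(z)=\mu$. Then $|y|-|z|=\mu w$, and (1.2) gives
$$V(y)=\sum_iy_i\log(1+\lambda_iw)-\mu w .$$
Substituting $y_i=\alpha_ie^{-\lambda_i\theta}$ gives the formulas.

Let $c_1<c_2\le c_*$, so that $\theta_1>\theta_2$. The difference $z_i(c_1)-z_i(c_2)$ has the sign of $f(\lambda_i)$, where
$$f(\lambda)=1+\lambda w_2-e^{\lambda(\theta_1-\theta_2)}(1+\lambda w_1).$$
This function is strictly concave on $[0,\infty)$, vanishes at $0$, and tends to $-\infty$. It cannot be negative at every $\lambda_i$, because both vectors lie in $\Delta$. So it changes sign from positive to negative at a point $\lambda^*>0$, and (5.1) gives $q(c_1)<q(c_2)$.

By (4.2) and (4.3) with $v=\emptyset$, every density $h$ satisfies
$$\|P^*h-1\|^2\le\big(1-e^{-c_*N-o(N)}\big)\|h-1\|^2 .$$
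In view of (3.2), the process is within $o(1)$ of $\pi$ at time $e^{(c_*+\varepsilon)N}$, from every initial state. By Theorem 1.1, $Q_k/N$ therefore concentrates at $q(c_*)$ under $\pi$. At time $e^{cN}$ with $0<c<c_*$, starting from empty client stations, it concentrates at $q(c)\ne q(c_*)$. This gives the matching lower bound on the mixing time. ∎

**Proof of Corollary 1.3.** If all the rates are equal, then $|z|=1/\varrho_k$ on $\Delta$. Suppose that they are not all equal. Let $z=\zeta(\alpha)$ and $z'=X_\alpha(\mu)$, so that $z_i'=\alpha_ie^{-\lambda_i\theta}$ for some $\theta>0$.

Put $\psi(b)=\vartheta_z(g(b))$ on $[\mu,a(\alpha)]$, and let $\psi^*=\max\psi$. Let $\mathfrak m$ be the image under $\psi$ of the measure $\vartheta_z'(g(b))\,db$. By (1.1) and (1.3),
$$\frac{\alpha_i}{z_i}-\frac{\alpha_i}{z_i'}=\lambda_i\Big[\int e^{\lambda_is}\,\mathfrak m(ds)-\int_0^\theta e^{\lambda_is}\,ds\Big].$$

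We have $\psi(\mu)=0$, and $\psi'(b)<\vartheta_z'(g(b))$ by (2.2). The function $\psi$ crosses every subinterval of $[0,\psi^*]$ upwards. It follows that $\mathfrak m$ dominates Lebesgue measure on $[0,\psi^*]$ and has total mass greater than $\psi^*$.

Let $\mathfrak n$ be $\mathfrak m$ minus Lebesgue measure on $[0,\theta]$. This signed measure is nonnegative and nonzero on $(-\infty,\psi^*]$, and nonpositive on $(\psi^*,\infty)$. If $\theta\le\psi^*$, then $z'>z$, which is impossible in $\Delta$. Hence $\theta>\psi^*$, and
$$f(\lambda)=\int e^{\lambda(s-\psi^*)}\,\mathfrak n(ds)$$
is strictly decreasing. The difference $z_i'-z_i$ has the sign of $f(\lambda_i)$. Since $a(z')=a(z)$, the function $f$ has a zero $\lambda^*>0$. Now (5.1) gives $q(0)<q(\infty)$. ∎

**Proof of Corollary 1.4.** Let $\lambda_1>\lambda_2$, and parametrize the positive points of $\Delta$ by $z_1$. Then $|z|$ is strictly decreasing in $z_1$.

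By (1.1), $X'_{z,1}(b)$ is a strictly increasing function of the ratio $X_{z,1}(b)/X_{z,2}(b)$. This ratio is strictly increasing in $b$. It is also strictly increasing in $z_1$. Indeed, distinct points of $\Delta$ give disjoint curves $X_z$, so by continuity these curves meet every segment $\{a=b\}$ in the same order. Thus $X'_{z,1}(b)$ is strictly increasing in both $b$ and $z_1$.

Note also that $\varphi(b-g(b))=g(b)/b$. By (2.2), the values of $g$ on an interval in $[\mu,\infty)$ determine $\varphi$ on an interval. By analyticity they determine the law of $\xi$.

(i) The integral in (2.1) equals $(1-\varphi(s))/s$. So $\varphi\le\tilde\varphi$ implies $g\le\tilde g$. As the laws differ, the inequality is strict on some subinterval of $[\mu,a(\alpha)]$. The first coordinate of (1.3) reads
$$\alpha_1=z_1+\int_\mu^{a(\alpha)}X'_{z,1}(g(b))\,db .$$
The monotonicity just proved gives $\tilde z_1<z_1$, and hence $\tilde q(\infty)<q(\infty)$. The remaining assertions of (i) follow from the convexity of $t\mapsto e^{-st}$.

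(ii) Suppose that $q(\infty)=\tilde q(\infty)$ for all admissible $\alpha,\lambda_1,\lambda_2$. A point of $\Delta$ is determined by $|z|$, so $\zeta(\alpha)=\tilde\zeta(\alpha)$. Equation (1.3) is invariant under $(y,z,\lambda)\mapsto(sy,sz,\lambda/s)$ for $s>0$. Hence, for fixed rates, $\zeta(y)=\tilde\zeta(y)$ for every $y>0$ with $a(y)>\mu$.

Fix a positive $z\in\Delta$. For $B>\mu$ put $y=z+\int_\mu^BX_z'(g(b))\,db$. Then $a(y)=B$ and $\zeta(y)=z$, so also $\tilde\zeta(y)=z$. This means that
$$\int_\mu^BX'_{z,1}(g(b))\,db=\int_\mu^BX'_{z,1}(\tilde g(b))\,db\qquad\text{for all }B>\mu .$$
Differentiating in $B$ gives $g=\tilde g$. The laws of $\xi$ and $\tilde\xi$ then coincide, which is a contradiction. ∎

## Appendix

**Proof of Lemma 2.2.** For $j<k$, the process $Q_j$ is dominated by an $M/M/1$ queue with input rate $\sum_i\lambda_{i,j}N_i$ and service rate $N\mu_j$. Its load tends to $\varrho_j<1$. This proves (i).

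Let $s_N\ge0$ be arbitrary, and consider the interval $(s_N,s_N+t]$. The number of departure instants of station $j$ in it is $N\mu_jt+o(N)$, by the law of large numbers and Lorden's inequality. The number of arrivals at station $k$ is $N\int a(Y)\,ds+o(N)$, because the compensated count is a martingale with variance $O(N)$. All arrival rates are $O(N)$. So the processes $Y(s_N+\cdot)$ are tight, and every limit $\bar Y$ is Lipschitz with a deterministic constant.

By (i), the limiting height of the stack is $1-|\bar Y|$. It vanishes only when $\bar Y=\alpha$, and there $a(\bar Y)>\mu$. Its derivative is therefore always $a(\bar Y)-\mu$.

Suppose that $a(\bar Y(t))>\mu$. On the interval of length $\varepsilon$ that starts at $s_N+t$, compare the stack with a second one. The second stack has the same initial content and the same departure instants. Its input consists of independent Poisson streams with the constant rates $N\lambda_iY_i(s_N+t)$. The two inputs can be coupled so that at most $C\varepsilon^2N+o(N)$ arrivals belong to only one of them.

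With the departure instants fixed, inserting one arrival adds at most one unit to the final stack and removes none. This follows by induction over the events. The final class counts of the two stacks thus differ by at most $C\varepsilon^2N+o(N)$.

In the second stack only $o(N)$ old units leave, and $N\varepsilon(a-\mu)+o(N)$ new units remain, where $a=a(Y(s_N+t))$. Which new units remain is determined by the arrival and departure times alone. Given these times, their classes are independent, with probabilities $\lambda_iY_i(s_N+t)/a$. By the law of large numbers, almost surely for all rational $t$ and $\varepsilon$ with $a(\bar Y(t))>\mu$,
$$\bar Y_i(t+\varepsilon)-\bar Y_i(t)=-\varepsilon\Big(1-\frac{\mu}{a(\bar Y(t))}\Big)\lambda_i\bar Y_i(t)+O(\varepsilon^2).$$
So the differential equation in (2.4) holds wherever $a(\bar Y)>\mu$. There the logarithmic derivative of $a(\bar Y)-\mu$ lies between $-\max_i\lambda_i$ and $-\min_i\lambda_i$. With $s_N=0$ this proves (ii).

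On an interval where $a(\bar Y)<\mu$, the limiting height decreases. Before passing to the limit, the minimum height over the interval is then within $o(N)$ of the final height. Up to $o(N)$ letters, the final stack is therefore a prefix of the initial one. Hence every $\bar Y_i$ is nondecreasing on the interval, and
$$\frac{d}{dt}a(\bar Y)\ge\big(\min_i\lambda_i\big)\,[\mu-a(\bar Y)] .$$

Together, the two cases show that every limit satisfies
$$|a(\bar Y(t))-\mu|\le C\exp\big(-t\min_i\lambda_i\big).$$
Take $s_N=t_N-t$, let $N\to\infty$, and then let $t\to\infty$. This proves (iii). ∎
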